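# Persistent Surveillance for Any Team and Any Objective under Unrestricted Event Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of robots watches stations at which events occur at unknown rates. We let the rates change with no bound on their variation. We compare the team with an oracle that knows the current rates, travels for free, and allocates its attention optimally at every instant. For every concave homogeneous objective, we determine the largest fraction of the oracle's value that all teams can guarantee, and we show that a single robot is the worst case. The fraction is one exactly when the objective's superlevel sets are convex in the *square roots* of the event counts. For power means of order $p$, this holds exactly when $p\le 1/2$. For the max-min objective and rates bounded away from zero, we also determine the optimal regret of the expected counts. It is $\sqrt{DT}$ up to logarithmic factors for every team that cannot watch all stations at once, where $D$ is the travel time and $T$ the mission length.

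**Keywords:** persistent monitoring, multi-robot systems, online learning, dynamic regret, max-min fairness

## 1 Introduction

A surveillance mission should record many events and spread them over the environment. Baykal, Rosman, Kotowick, Donahue and Rus [1] posed this problem for one robot, unknown Poisson rates and an unknown mission length. Their algorithm estimates the rates, and its dwell times are compared with the per-cycle optimum for the true rates. They conjectured that the approach extends to time-varying rates.

The usual route to such an extension assumes that the rates change slowly enough to be learned. Some assumption of this kind is necessary when only the total count matters. We ask which objectives need none.

The answer depends on how strongly the objective values balance. Beyond an exact threshold, every team can match the oracle asymptotically, whatever its size and sensor footprints. This holds even when past rates say nothing about future rates.

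Our contributions are:

1. A constant $\kappa(U)$ for each objective $U$, and an algorithm with which every team attains the fraction $\kappa(U)$ of the oracle's value (Theorem 1).
2. A proof that a single robot cannot attain more (Theorem 2).
3. An algorithm for the max-min objective whose expected counts have regret $O(\sqrt{DT}\log^5T)$ for every team (Theorem 3).
4. A lower bound of order $\sqrt{DT}$ for every team that cannot watch all stations at once (Theorem 4).

### 1.1 Related Work

Yu, Karaman and Rus [2] introduced balanced monitoring with known constant rates. Baykal, Rosman, Claici and Rus [3] treat time-varying rates, but maximize the total count and assume sublinear total variation. Surveillance with change points is studied in [4].

For the total reward, linear variation forces linear regret against the changing best arm [5]. Switching costs force regret $\tilde\Omega(T^{2/3})$ even against a fixed arm [6]. Work on scheduling with unknown adversarial service rates bounds the variation of the comparison policy [7], and work on bandit max-min allocation assumes stationary values [8].

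Another line of work compares a function of cumulative rewards or costs with the best *fixed* allocation in hindsight [9–11]. For fair objectives, that benchmark is unattainable in general [10, 11]. Ours follows the per-cycle comparison of [1] and adds up the optimal values of successive instants.

The closest technique is Blackwell's approachability [12], particularly the variants in [9, 13, 14]. These relate attainability to convexity properties of a best-response value, and our first algorithm is a potential-based strategy of this kind. What we add is the square-root criterion, its validity for all teams, and the exact ratio.

A direct analysis of that strategy gives regret $T^{2/3}$ once travel is charged. Our second algorithm uses a different mechanism. Its standard ingredients are proportional fairness [15], nearly unbiased estimation of analytic functions in the spirit of Bernoulli factories [16], and the stability of delayed exponential weights [17].

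## 2 Problem Definition

There are $n\ge2$ stations. Events at station $i$ form a Poisson process with measurable rate $\lambda_i(t)\in[0,1]$, independently across stations. The rate functions are unknown, fixed before the mission, and otherwise arbitrary. Products, powers and roots of vectors are taken coordinatewise.

A *team* is a family $\mathcal A$ of subsets of $[n]$ that covers $[n]$. Each *configuration* $A\in\mathcal A$ is a set of stations that can be watched simultaneously. A change of configuration takes time at most $D$, where $D\ge1$, and nothing is observed meanwhile. The robot of [1] corresponds to the family of singletons. Let
$$X=\operatorname{conv}\{\mathbf 1_A:A\in\mathcal A\}.$$

A policy may randomize and use its past observations. It does not know the mission length. Let $N(t)$ be the vector of counts it has observed by time $t$.

An *objective* is a continuous, concave, nondecreasing function $U:\mathbb R_+^n\to\mathbb R_+$ that is positively homogeneous of degree one and has $U(\mathbf 1)=1$. The oracle's value is
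$$\mathrm{OPT}(t)=\int_0^tV(\lambda(s))\,ds,\qquad V(\lambda)=\max_{z\in X}U(z\lambda).$$
For one robot and $U=\min$, we get $V(\lambda)=(\sum_i1/\lambda_i)^{-1}$. The oracle then applies the optimal dwell fractions of [1, 2] at every instant.

A policy *attains ratio* $\kappa$ if $\mathbb E\,U(N(t))\ge\kappa\,\mathrm{OPT}(t)-o(t)$, uniformly over all rate functions.

**Problem 1 (Attainable Ratio).** Given $U$, find the largest ratio that every team can attain.

The two criteria of [1] are the expected total count and the smallest station's share of that total. Their product is the smallest expected count.

**Problem 2 (Balanced Monitoring).** For $U=\min$, minimize the worst-case value of
$$R(T)=\sup_{t\le T}\Big(\mathrm{OPT}(t)-\min_i\mathbb E N_i(t)\Big).$$

All our expectations include the policy's own randomization.

## 3 Methods

Both algorithms take a parameter $T\ge2D$, and their guarantees hold at every $t\le T$. We remove the parameter by restarting with $T=2D,4D,8D,\dots$. Since $U$ is superadditive and $\mathrm{OPT}$ is additive over time, this changes the bounds only by constant factors.

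For a probability vector $b$, let $x(b)$ maximize $\sum_{i:b_i>0}b_i\log x_i$ over $X$. This is the proportionally fair allocation with weights $b$.

### 3.1 Algorithm for an Arbitrary Objective

Define
$$S=\operatorname{conv}\{\sqrt y:U(y)\ge1\},\qquad \kappa(U)=\inf_{s\in S}U(s^2).\tag{1}$$
Then $\kappa(U)\le1$, with equality exactly when $\{s\ge0:U(s^2)\ge1\}$ is convex. Carathéodory's theorem and monotonicity give $\kappa(U)\ge(n+1)^{-2}$.

Let $\mathcal W=\{w:\langle w,y\rangle\ge U(y)\text{ for all }y\ge0\}$. Its elements are nonnegative. For $w\in\mathcal W$, let $\xi$ be the point of least Euclidean norm in the closure of $\{\sqrt w\,s:s\in S\}$. Then $\|\xi\|^2\ge\kappa(U)>0$, and we put $b(w)=\xi^2/\|\xi\|^2$.

Set $L=D^{2/3}T^{1/3}$, $B=D^{1/3}T^{2/3}$, and
$$\Phi(N)=\max_{y\ge0}\Big(U(y)-\frac{\|y-N\|^2}{2B}\Big).$$

> **Algorithm 1.** In each cycle of length $L$:
> 1. Compute $w=\nabla\Phi(N)$ from the current counts, and let $x=x(b(w))$.
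> 2. Draw a configuration $A$ with $\mathbb E\mathbf 1_A=x$.
> 3. Use the first $D$ time units to move to $A$, and watch $A$ for the rest of the cycle.

### 3.2 Plans for Balanced Monitoring

The second algorithm concerns $U=\min$ and rates in $[a,1]$, for a known $a\in(0,1)$. It follows a moving average of allocations that would have been good in past cycles.

The exact optimum is a nonsmooth function of the rates, which obstructs estimating it with small bias. We replace it with an analytic function. The resulting error is a transfer between stations that are watched simultaneously, so it can be measured accurately.

A *plan* consists of a probability vector $w$ with all $w_j\ge1/(nT)$, the allocation $x=x(w)$, and a convex decomposition $x=\sum_Am_A\mathbf 1_A$. Put $\pi_j=w_j/x_j$. Sums involving $m_A$ run over configurations with $m_A>0$. For a rate vector $\mu\in[a,1]^n$, define
$$\rho_j=x_j\mu_j,\qquad r_A=\prod_{j\in A}\rho_j^{\pi_j},\qquad C=\Big(\sum_A\frac{m_A}{r_A}\Big)^{-1},\qquad q_A=\frac{m_AC^2}{r_A}.$$
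The vector $q$ has total mass $C$, and $q/C$ gives the plan's dwell fractions.

For $i,j\in A$, put $\theta_j(A,i)=m_A\pi_i\pi_j/w_j$. By Lemma 1 below, $\theta_j$ is a probability distribution on the pairs $(A,i)$ with $i,j\in A$. The plan's *transfer* and *energy* are
$$f_j(\mu)=C\sum_{A,i}\theta_j(A,i)\log\frac{\rho_j}{\rho_i},\qquad \mathcal E(\mu)=\sum_jw_j\sum_{A,i}\theta_j(A,i)\log^2\frac{\rho_j}{\rho_i}.$$
We also use the factorization
$$C\log\frac{\rho_j}{\rho_i}=F_{ij}(\mu)(\rho_j-\rho_i),\qquad F_{ij}(\mu)=C\int_0^1\frac{ds}{s\rho_j+(1-s)\rho_i}.\tag{2}$$

### 3.3 Executing a Cycle and Estimating Its Statistics

For the second algorithm, set
$$L=\lceil\sqrt{DT}\rceil,\quad \delta=D/L,\quad g=\log(nT/a),\quad H=|\mathcal A|(D+1).$$
If $L<2H$, then $T\le 4|\mathcal A|L$ and any policy meets our bound. We therefore assume $L\ge2H$. Let $\mu_k$ be the average of $\lambda(t)$ over cycle $k$.

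The constants $c_1,c_2$ below are sufficiently large and $c_3$ is sufficiently small. They depend only on $n$, $\mathcal A$ and $a$.

**Main schedule.** Let $u$ be a distribution on $\mathcal A$. On a circle of length $L$, place for each $A\in\mathcal A$ a travel arc of length $D$, followed by a dwell arc of length
$$\tau_A=1+(L-H)u_A.$$
Rotate the circle uniformly at random and use it as the timetable of the cycle.

**Probes.** Let $J=\lceil\log T\rceil$. For each station, draw $J+1$ batches of $\lceil c_1g\rceil$ *probes*. A probe watches that station during one of the cycle's $L$ unit slots, chosen uniformly and independently. There is a *conflict* if two probes are within $2D$ of each other, or if one is within $2D$ of an end of the cycle. In that case all probes are cancelled.

The main schedule is suspended during the first $D$ time units and within distance $D$ of each executed probe. Consecutive watching periods in different configurations are then at least $D$ apart, so the timetable is feasible. Let $n_{A,i}$ count the events observed at $i\in A$ during the dwell arc of $A$, outside the suspensions.

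**Estimators.** Let $\mu^{(0)},\dots,\mu^{(J)}$ be the vectors of batch means, with $\mu^{(0)}$ projected onto $[a,1]^n$. For $F=q_A$ or $F=F_{ij}$, put
$$\hat F=\sum_{|\alpha|\le J}\frac{\partial^\alpha F(\mu^{(0)})}{\alpha!}\prod_{l=1}^n\prod_{s=1}^{\alpha_l}\big(\mu_l^{(s)}-\mu_l^{(0)}\big).\tag{3}$$
If there is a conflict, or if $\|\mu^{(s)}-\mu^{(0)}\|_\infty>a/(120n)$ for some $s$, use the default $\hat F=F(\mathbf 1)$ instead. Estimate the transfer by
$$\hat f_j=\sum_{A,i}\theta_j(A,i)\,\hat F_{ij}\,\frac{x_jn_{A,j}-x_in_{A,i}}{\tau_A}.\tag{4}$$

### 3.4 Algorithm for Balanced Monitoring

Set $\Delta=\lceil(2n/a)\log T\rceil$, $G=c_2g^2$ and $\beta=c_3/(\Delta g^3)$. Let $\sigma_d=2^d/(2^{\Delta+1}-1)$ for $0\le d\le\Delta$.

The algorithm keeps a distribution $u_k$ on configurations and a distribution $v_k$ on stations. Both start uniform, and $v_l$ is uniform for $l\le1$. Let $P_l$ be a plan with weights $(1-1/T)v_l+\mathbf 1/(nT)$, chosen by a fixed rule.

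> **Algorithm 2.** In cycle $k=1,2,\dots$:
> 1. Execute the cycle with $u=u_k$.
> 2. Compute $\hat q$ and $\hat f$ for each plan $P_{k-\Delta-d}$, $0\le d\le\Delta$.
> 3. Average them with weights $\sigma_d$ to obtain $\hat q_k$ and $\hat f_k$. Clip each coordinate of $\hat f_k$ to $[-G,G]$.
> 4. Set $u_{k+1}=(1-\tfrac12\|\hat q_k\|_1)u_k+\tfrac12\hat q_k$.
> 5. Set $v_{k+1,j}\propto v_{k,j}\exp(-\beta\hat f_{k,j})$.

The delay $\Delta$ prevents the plans from reacting to noise that the moving average still remembers. The doubling weights ensure that a plan's configurations receive enough dwell time before the plan becomes influential.

## 4 Analysis

We first solve Problem 1. We then establish the properties of plans and estimators, and analyze the two updates of Algorithm 2. The upper and lower bounds for Problem 2 come last.

**Lemma 1 (Proportional fairness).** *Let $x=x(b)$, with sums taken over $b_i>0$. Then $\sum_ib_iz_i/x_i\le1$ for all $z\in X$, and $x\ge b$. If $x=\sum_Am_A\mathbf 1_A$ is a convex decomposition, then $\sum_{i\in A}b_i/x_i=1$ whenever $m_A>0$.*

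*Proof.* The first inequality is the first-order optimality condition. Applying it to a configuration containing $i$ gives $x_i\ge b_i$. The numbers $\sum_{i\in A}b_i/x_i$ are at most one and have $m$-average one, which gives the last claim. □

**Lemma 2 (One allocation for all rates).** *Let $w\in\mathcal W$ and $x=x(b(w))$. Then $\langle w,x\lambda\rangle\ge\kappa(U)V(\lambda)$ for every $\lambda\ge0$.*

*Proof.* Write $b=b(w)$. If $U(y)=1$, the minimality of $\xi$ gives $\langle\xi,\sqrt{wy}\rangle\ge\|\xi\|^2$. Divide by $\|\xi\|$, square, and use homogeneity to get
$$\kappa(U)U(y)\le\Big(\sum_i\sqrt{b_iw_iy_i}\Big)^2\qquad\text{for all }y\ge0.$$
Take $y=z\lambda$ with $z\in X$. By Cauchy–Schwarz, the right side is at most $\langle w,x\lambda\rangle\sum_ib_iz_i/x_i$. Apply Lemma 1. □

**Theorem 1 (Every team attains $\kappa(U)$).** *For every team and every objective, Algorithm 1 with restarts attains ratio $\kappa(U)$. If $U$ is Lipschitz, then for $t\ge D$,*
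$$\mathbb E\,U(N(t))\ge\kappa(U)\,\mathrm{OPT}(t)-O(D^{1/3}t^{2/3}),$$
*with a constant depending only on $n$ and $U$.*

*Proof.* The function $\Phi$ is a Moreau envelope [18]. Its gradient is $1/B$-Lipschitz and is a supergradient of $U$ at the maximizing point. By homogeneity, every supergradient of $U$ lies in $\mathcal W$.

Let $Y$ be the count vector of one cycle, possibly cut short at time $t\le T$. Then
$$\Phi(N+Y)\ge\Phi(N)+\langle w,Y\rangle-\|Y\|^2/(2B).$$
By Lemma 2, the conditional mean of $\langle w,Y\rangle$ is at least $\kappa(U)$ times the integral of $V(\lambda)$ over the watching period. We also have $V\le1$, $\mathbb E\|Y\|^2\le2nL^2$ and $\Phi(0)\ge0$. Summing over at most $2T/L$ cycles gives
$$\mathbb E\Phi(N(t))\ge\kappa(U)\,\mathrm{OPT}(t)-(2+2n)B.$$

For each $\varepsilon>0$ there is an $M_\varepsilon$ such that
$$U(y)\le U(N)+\varepsilon\|N\|+M_\varepsilon\|y-N\|\qquad\text{for all }y,N\ge0.$$
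To see this, scale to $\|N\|=1$. Use uniform continuity when $y$ is near $N$, and use $U(y)\le\|y\|$ otherwise.

It follows that $\Phi(N)\le U(N)+\varepsilon\|N\|+M_\varepsilon^2B/2$. The shortfall is therefore at most $(2+2n+M_\varepsilon^2/2)B+\varepsilon nT$. This is $o(T)$, since $\varepsilon$ is arbitrary. If $U$ is Lipschitz, we may take $\varepsilon=0$. □

**Theorem 2 (One robot attains no more).** *A single robot cannot attain any ratio $\kappa'>\kappa(U)$, even if it travels instantaneously.*

*Proof.* By (1) and continuity, there is a finite convex combination $s=\sum_h\alpha_hs^h$ of positive vectors with $U((s^h)^2)\ge1$ and $U(s^2)<\kappa'$. Take a supergradient of $U$ at $s^2$ and increase it slightly. This gives a positive $w\in\mathcal W$ with $\langle w,s^2\rangle<\kappa'$.

Define
$$\lambda^h_i=\frac{\varepsilon s^h_i}{w_is_i},\qquad \gamma_h=\sum_iw_is_is^h_i,\qquad z^h_i=\frac{w_is_is^h_i}{\gamma_h},$$
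with $\varepsilon$ small enough that all rates are at most one. Each $z^h$ is a probability vector, and $z^h\lambda^h=\varepsilon(s^h)^2/\gamma_h$. Jensen's inequality gives
$$\sum_h\alpha_hV(\lambda^h)\ge\frac{\varepsilon}{\sum_h\alpha_h\gamma_h}=\frac{\varepsilon}{\langle w,s^2\rangle}>\frac{\varepsilon}{\kappa'}.\tag{5}$$
On the other hand, $\sum_h\alpha_hw_i\lambda^h_i=\varepsilon$ for every station $i$.

Divide time into slots of length $\eta$. In each slot, independently use the rates $\lambda^h$ with probability $\alpha_h$. At any instant, consider the position the robot would occupy if no event had occurred since the slot began. This position is independent of the slot's rates, and it differs from the true position with probability at most $n\eta$. Hence
$$\mathbb E\,U(N(t))\le\mathbb E\langle w,N(t)\rangle\le(\varepsilon+n\eta\|w\|_\infty)\,t.$$
For small $\eta$, (5) shows that the mean of $\kappa'\mathrm{OPT}(t)-U(N(t))$ is at least a positive constant times $t$. For each $t$, some fixed realization of the rates has at least this expected shortfall. □

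The rest of the section uses the following assumption.

**Assumption 1.** *The objective is $U=\min$, and all rates lie in $[a,1]$ for a known $a\in(0,1)$.*

Constants in $O(\cdot)$ may depend on $n$, $\mathcal A$ and $a$. In Lemmas 3–7 they do not depend on $c_3$. Note that $a/n\le V\le1$, that $1/T$ and $1/L$ are $O(\delta)$, and that there are $O(1/\delta)$ cycles.

For a nonnegative vector $q$ indexed by configurations, write $q[j]=\sum_{A\ni j}q_A$ and
$$\psi_j(q,\mu)=\|q\|_1\Big(1+\log\frac{\mu_j\,q[j]}{\|q\|_1^2}\Big).$$
This is concave in $q$, because $c\log(y/c)$ and $-c\log c$ are concave.

**Lemma 3 (Properties of a plan).** *For every plan and every $\mu\in[a,1]^n$:*

1. *$\langle w,f\rangle=0$ and $\|f\|_\infty\le g$.*
2. *$\psi_j(q,\mu)\ge C+f_j$ for every $j$.*
3. *$C$ is concave in $\mu$, and $V+c_0\mathcal E/g\le C\le1$ with $c_0=a^2/(6n^2)$. Also $q_A\ge(a/n)^2m_A$.*
4. *With $x_{ij}=\max(x_i,x_j)$, we have $F_{ij}=O(g/x_{ij})$ and $|\rho_j-\rho_i|\le x_{ij}|\log(\rho_j/\rho_i)|$.*

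*Proof.* (1) The weight $w_j\theta_j(A,i)$ is symmetric in $i$ and $j$, while $\log(\rho_j/\rho_i)$ is antisymmetric. Lemma 1 gives $e^{-g}\le\rho_j\le1$. Hence $r_A\le1$, $C\le1$ and $|f_j|\le g$.

(2) Apply Jensen's inequality with the weights $m_A/x_j$, $A\ni j$:
$$\log\frac{\mu_jq[j]}{C^2}=\log\sum_{A\ni j}\frac{m_A}{x_j}\frac{\rho_j}{r_A}\ge\sum_{A\ni j}\frac{m_A}{x_j}\log\frac{\rho_j}{r_A}=\frac{f_j}{C}.$$

(3) The function $C$ is a weighted harmonic mean of weighted geometric means, so it is concave. Some $z\in X$ has $z_j\ge V/\mu_j$ for all $j$. With $t_{jA}=\log(\rho_j/r_A)$, Lemma 1 gives
$$\frac1V\ge\sum_j\frac{w_j}{\rho_j}=\sum_A\frac{m_A}{r_A}\sum_{j\in A}\pi_je^{-t_{jA}}.$$
For $t\le g$ we have $e^{-t}\ge1-t+t^2/(2+g)$. Moreover,
$$\sum_{j\in A}\pi_jt_{jA}=0,\qquad \sum_Am_A\sum_{j\in A}\pi_jt_{jA}^2=\frac{\mathcal E}2.$$
Since $r_A\le1$ and $g\ge1$, we obtain $1/V\ge1/C+\mathcal E/(6g)$. Thus $C\ge V\ge a/n$ and $C-V\ge V^2\mathcal E/(6g)$. The bound on $q_A$ follows from $C\ge a/n$ and $r_A\le1$.

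(4) Use $1-1/t\le\log t\le(1+\log t)(1-1/t)$ for $t\ge1$, together with $ax_{ij}\le\max(\rho_i,\rho_j)\le x_{ij}$. □

Part 3 shows that a plan exceeds the oracle's value by a multiple of its energy. This surplus will pay for the variance of the estimated transfers.

Below, $\mathbb E_k$ denotes expectation given the history before cycle $k$.

**Lemma 4 (Accuracy of the probes).** *There is a random $\mu'\in[a,1]^n$ such that every estimator (3) in cycle $k$ satisfies $\frac12F(\mu')\le\hat F\le\frac32F(\mu')$. Moreover,*
$$|\mathbb E_k\hat F-F(\mu_k)|=O(g^4\delta)\max_{[a,1]^n}F.$$

*Proof.* Let $\mu\in[a,1]^n$, and let $\zeta\in\mathbb C^n$ satisfy $\|\zeta-\mu\|_\infty\le a/20$. Then $r_A(\zeta)=r_A(\mu)e^{z}$ with $|z|\le0.06$. So $C(\mu)/C(\zeta)$ is within $0.07$ of one. The denominator in (2) changes by a relative amount of at most $0.05$. Hence $F$ is holomorphic on this polydisc, with $|F(\zeta)|\le2F(\mu)$.

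By Cauchy's estimate, the Taylor coefficients of degree $d$ are at most $2F(\mu)(20/a)^d$ in modulus. There are at most $n^d$ of them. When (3) is used, its part of degree $d$ is therefore at most $2\cdot6^{-d}F(\mu^{(0)})$ in modulus. This proves the first claim with $\mu'=\mu^{(0)}$, or with $\mu'=\mathbf 1$ in the default case.

There are $O(g^2)$ probes, so a conflict has probability $O(g^4\delta)$. Outside that event, the probe counts can be coupled to equal independent ideal counts. These have means $\mu_{k,i}$ and uniformly bounded exponential moments. Since $\hat F$ is bounded, it suffices to treat ideal counts.

For large $c_1$, all batch means are within $a/(240n)$ of their expectations with probability at least $1-T^{-2}$. Their standard deviations are also at most $a/(240n)$. Condition on a value of $\mu^{(0)}$ within that distance of $\mu_k$.

By independence, the polynomial in (3) has as its mean the degree-$J$ Taylor polynomial of $F$, evaluated at $\mu_k$. This differs from $F(\mu_k)$ by $O(12^{-J})\max F$.

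Each factor $\mu_l^{(s)}-\mu_l^{(0)}$ has $L^2$ norm at most $a/(120n)$, so the polynomial has $L^2$ norm $O(\max F)$. By Cauchy–Schwarz, using the default on an event of probability at most $T^{-2}$ changes the mean by $O(\max F/T)$. □

In particular $\hat q_k\ge0$ and $\|\hat q_k\|_1\le3/2$, so every $u_k$ is a probability distribution.

For a plan used in cycle $k$, let $\bar{\mathcal E}$ be the average of $\mathcal E(\lambda(t))$ over that cycle. Let $q_k$, $f_k$ and $\mathcal E_k$ be the $\sigma$-weighted averages of $q(\mu_k)$, $f(\mu_k)$ and $\bar{\mathcal E}$ over the plans in use.

**Lemma 5 (Accuracy of the transfers).** *We have $\|\mathbb E_k\hat f_k-f_k\|_\infty=O(g^5\delta)$. Each plan used in cycle $k$ satisfies*
$$\langle w,f(\mu_k)^2\rangle=O(g^2)\,\bar{\mathcal E},\qquad \mathbb E_k\langle w,\hat f^2\rangle=O(g^2)\Big(\bar{\mathcal E}+\sum_A\frac{m_A}{\tau_A}\Big).$$

*Proof.* Fix a plan and distinct $i,j\in A$. Put
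$$Z=\frac{x_jn_{A,j}-x_in_{A,i}}{\tau_A},\qquad h(t)=x_j\lambda_j(t)-x_i\lambda_i(t).$$
Bars denote averages over the cycle.

Given the probes, each instant lies in the dwell arc of $A$ with probability $\tau_A/L$. The suspensions take a fraction $O(g^2\delta)$ of the cycle. So the conditional mean of $Z$ is $\bar h+O(g^2\delta x_{ij})$. By (2) and Lemmas 3(4) and 4,
$$\mathbb E_k[\hat F_{ij}Z]=C\log(\rho_j/\rho_i)+O(g^5\delta),$$
where the right side is evaluated at $\mu_k$. This proves the bias bound before clipping.

Before clipping, $\|\hat f_k\|_\infty=O(g)\max_{A,i}n_{A,i}/\tau_A$. The maximum has a bounded exponential moment, because $\tau_A\ge1$. For large $c_2$, clipping therefore changes the mean by $O(1/T)$.

Now condition on the rotation as well. The two counts are independent Poisson variables, recorded on the same set $I$ of times, with $|I|\le\tau_A$. The conditional mean of $Z^2$ is at most
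$$\frac1{\tau_A}\int_Ih^2+\frac{2x_{ij}^2}{\tau_A}.$$
Averaging over the rotation gives $\mathbb E_kZ^2\le\overline{h^2}+2x_{ij}^2/\tau_A$.

By Lemma 3(4), $\overline{h^2}/x_{ij}^2$ is at most the cycle average of $\log^2\big(x_j\lambda_j(t)/(x_i\lambda_i(t))\big)$. Apply Jensen's inequality to (4) and use $\hat F_{ij}=O(g/x_{ij})$. This gives the bound for $\hat f$. Replacing $\hat F_{ij}Z$ by $F_{ij}(\mu_k)\bar h$ gives the bound for $f$. □

**Lemma 6 (Following past allocations).** *For every station $j$ and every integer $K\le T/L$,*
$$\frac{\mathbb EN_j(KL)}L\ge\frac{\mathrm{OPT}(KL)}L+\mathbb E\sum_{k\le K}\Big(f_{k,j}+\frac{c_0}g\mathcal E_k\Big)-O(g^4).$$

*Proof.* Define an exact version of the moving average by $u^\circ_1=u_1$ and
$$u^\circ_{k+1}=(1-C_k/2)u^\circ_k+q_k/2,\qquad C_k=\|q_k\|_1\in[a/n,1].$$
Concavity of the logarithm gives
$$\log u^\circ_{k+1}[j]\ge\Big(1-\frac{C_k}2\Big)\log u^\circ_k[j]+\frac{C_k}2\log\frac{q_k[j]}{C_k}.$$
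Combining this with $y\ge C_k(1+\log(y/C_k))$ yields
$$u^\circ_k[j]\,\mu_{k,j}\ge\psi_j(q_k,\mu_k)+2\log u^\circ_k[j]-2\log u^\circ_{k+1}[j].\tag{6}$$
The last two terms telescope to at least $-2\log|\mathcal A|$. By the concavity of $\psi_j$ and parts 2 and 3 of Lemma 3,
$$\psi_j(q_k,\mu_k)\ge\frac1L\int_{\text{cycle }k}V(\lambda(t))\,dt+\frac{c_0}g\mathcal E_k+f_{k,j}.\tag{7}$$

Next we compare $u_k$ with $u^\circ_k$. Let $l=\max(1,k-\Delta)$. Because of the delay, every plan used before cycle $k$ is determined before cycle $l$. The same is therefore true of $q_i$ for $i<k$ and of $u^\circ_i$ for $i\le k$.

Put $e_i=\mathbb E_lu_i-u^\circ_i$. Lemma 4 gives, for $l\le i<k$,
$$\|e_{i+1}\|_1\le\Big(1-\frac a{2n}\Big)\|e_i\|_1+O(g^4\delta).$$
Either $e_l=0$, or there are $\Delta$ steps and the initial error shrinks to at most $2/T$. Hence $\|\mathbb Eu_k-\mathbb Eu^\circ_k\|_1=O(g^4\delta)$.

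Finally, given the past, the expected count at $j$ in cycle $k$ is at least $L\big(u_k[j]\mu_{k,j}-O(g^2\delta)\big)$. Sum over $K=O(1/\delta)$ cycles and apply (6) and (7). □

**Lemma 7 (No station loses much in transfers).** *For every station $j$ and every integer $K\le T/L$,*
$$\mathbb E\sum_{k\le K}f_{k,j}\ge-\frac{\log n}\beta-O(\beta\Delta g^2)\,\mathbb E\sum_{k\le K}\mathcal E_k-O(g^5).$$

*Proof.* Put $\omega_k=\langle v_k,\hat f_k^2\rangle$, with $\omega_k=0$ for $k\le0$. For small $c_3$ we have $\beta G\le1/(4\Delta)$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, the usual potential argument for exponential weights gives
$$\sum_{k\le K}\hat f_{k,j}\ge-\frac{\log n}\beta+\sum_{k\le K}\langle v_k,\hat f_k\rangle-\beta\sum_{k\le K}\omega_k.\tag{8}$$
Over $2\Delta$ cycles, each coordinate of $v$ changes by a factor of at most $e$. So if $P_l$ has weights $w$, then $v_i\le2e\,w$ for $l\le i\le l+2\Delta$.

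*The effect of the delay.* Let $P_l$ be used in cycle $k$, and write $f=f(\mu_k)$ for its transfer. Lemma 3(1) gives $|\langle v_l,f\rangle|\le2g/T$. The update rule gives
$$\sum_h\frac{(v_{i+1,h}-v_{i,h})^2}{v_{i,h}}=O(\beta^2\omega_i).$$
By Cauchy–Schwarz and Lemma 5, for $l\le i<k$,
$$|\langle v_{i+1}-v_i,f\rangle|=O(\beta)\big(\omega_i+g^2\bar{\mathcal E}\big).$$
Sum over $i$, average over the plans, and sum over $k$ to obtain
$$\sum_{k\le K}|\langle v_k,f_k\rangle|=O(\beta\Delta)\sum_{k\le K}(\omega_k+g^2\mathcal E_k)+O(g).\tag{9}$$

*The Poisson noise.* Let $\bar m_k$ be the $\sigma$-weighted average of the decompositions used in cycle $k$. A plan enters with weight $\sigma_0\le1/T$, and its weight at most doubles in each cycle. Thus $\bar m_{k,A}\le2\bar m_{k-1,A}+1/T$.

For $k\ge2$, Lemmas 3(3) and 4 give $u_{k,A}\ge\frac14(a/n)^2\bar m_{k-1,A}$. Since $\tau_A\ge\max(1,Lu_{k,A}/2)$, we get $\sum_A\bar m_{k,A}/\tau_A=O(\delta)$. The same bound holds for $k=1$, because $u_1$ is uniform. Lemma 5 and Jensen's inequality now give
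$$\mathbb E_k\omega_k=O(g^2)(\mathcal E_k+\delta).\tag{10}$$

Take expectations in (8). Replace $\hat f_k$ by $f_k$ in the two linear terms, at a total cost of $O(Kg^5\delta)=O(g^5)$. Then apply (9) and (10). □

**Theorem 3 (Regret for every team).** *Under Assumption 1, Algorithm 2 satisfies*
$$R(T)=O\big(\sqrt{DT}\,\log^5T\big)$$
*for every team and all rate functions.*

*Proof.* We have $\beta\Delta g^2=c_3/g$. Choose $c_3$ so small that the energy term of Lemma 7 is at most that of Lemma 6. Since $1/\beta=O(g^4)$, the two lemmas give
$$\mathbb EN_j(KL)\ge\mathrm{OPT}(KL)-O(Lg^5)$$
for every $j$ and every integer $K\le T/L$. An unfinished cycle adds at most $L$ to the oracle's value. □

**Theorem 4 (Lower bound for every team).** *Suppose that $[n]\notin\mathcal A$ and that every change of configuration takes time at least $D_0>0$. For every policy and every $T\ge16D_0$, there are rates in $\{a,1\}$ for which $R(T)=\Omega(\sqrt{D_0T})$.*

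*Proof.* Let $c=V(\mathbf 1)$, so that $0<c<1$. Let $\lambda^j$ equal $a$ at station $j$ and one elsewhere. Mix an optimal allocation for $\mathbf 1$ with a small amount of a configuration containing $j$. This shows that $V(\lambda^j)\ge ac+2\gamma$ for some $\gamma>0$ and all $j$.

Run the policy with all rates equal to one. Divide time into windows of length $\ell=\sqrt{D_0T}$.

Suppose first that in every full window, the team is in transit at some moment with probability at least $\gamma$. A transit that meets a window occupies at least $D_0$ time within that window and its two neighbours. The expected travel time is then at least $\gamma D_0(\lfloor T/\ell\rfloor-2)/3$. The regret at time $T$ is at least $c$ times this amount, which is $\Omega(\ell)$.

Otherwise, in some window $[t,t+\ell]$ the team is in transit with probability less than $\gamma$. Let $x_j$ be the probability that it watches $j$ at time $t$. The vector $\mathbb EN(t)+a\ell x$ is dominated by a point of $(t+a\ell)X$. So some station $j$ has
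$$\mathbb EN_j(t)+a\ell x_j\le c(t+a\ell).$$

Change the rates to $\lambda^j$ during this window. Couple the two runs so that they differ only in the events at $j$ after time $t$. If the original run stays throughout the window in a configuration that misses $j$, then so does the new run.

The new run therefore watches $j$ during the window with probability at most $x_j+\gamma$. Hence
$$\mathbb EN_j(t+\ell)\le c(t+a\ell)+\gamma\ell,\qquad \mathrm{OPT}(t+\ell)\ge c(t+a\ell)+2\gamma\ell.$$
The regret at time $t+\ell$ is at least $\gamma\ell$. □

## 5 Results

We apply the theorems to three families of objectives.

### 5.1 Trading Number against Balance

The power mean $U_p(y)=(\frac1n\sum_iy_i^p)^{1/p}$ ranges from the average count at $p=1$ to the minimum at $p=-\infty$.

**Corollary 1.** *We have $\kappa(U_p)=1$ for $p\le1/2$, and $\kappa(U_p)=n^{1/p-2}$ for $1/2<p\le1$.*

*Proof.* The function $\sqrt{U_p(s^2)}$ is the power mean of $s$ of order $2p$. It is concave when $2p\le1$.

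When $2p>1$, the convex hull of $\{s\ge0:\|s\|_{2p}\ge1\}$ is $\{s\ge0:\|s\|_1\ge1\}$. The minimum of $\|s\|_{2p}^2$ on this set is $n^{1/p-2}$. The normalization of $U_p$ cancels. □

The form of the trade-off matters. Suppose $n\ge3$, and let $U$ depend only on the total and the minimum count, increasing strictly in the total. Weighted sums of the two are an example.

The vectors $(1,4,1,\dots,1)$ and $(1,1,4,1,\dots,1)$ have the same value. Averaging their square roots and squaring gives $(1,\frac94,\frac94,1,\dots,1)$, which has the same minimum and a smaller total. Thus $\kappa(U)<1$, however little weight the total receives.

### 5.2 Reducing Uncertainty

In the Gamma–Poisson model of [1], the squared relative uncertainty of a rate is asymptotically $1/N_i$. This suggests the objective
$$U(N)=\frac1{\|(1/N_1,\dots,1/N_n)\|}$$
for a monotone norm with $\|\mathbf 1\|=1$. The set $\{s>0:\|s^{-2}\|\le1\}$ is convex. So $\kappa(U)=1$ for every such norm, and every team matches the oracle asymptotically.

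## 6 Conclusion

Convexity in the square roots of the counts decides whether all teams can match the oracle without any assumption on how the rates change. When it fails, (1) gives the exact worst-case ratio. For balanced monitoring, the optimal regret of the expected counts is of order $\sqrt T$ up to logarithms, for every team that cannot watch all stations at once.

Theorem 3 requires a positive lower bound on the rates, and its constant depends on the number of configurations. For $\mathbb E\min_iN_i$, or for rates that may vanish, our bound for general teams is the $O(T^{2/3})$ of Theorem 1. We leave open whether every team can achieve $\sqrt T$ in those cases.
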